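\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\bU}{\bar{U}}
\newcommand{\bp}{\bar{p}}
\newcommand{\cP}{\mathcal{P}_2}
\newcommand{\cM}{\mathcal{M}_4}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\innp}[1]{\left\langle #1 \right\rangle}

\title{\textbf{Nonsmooth Langevin Monte Carlo without stochastic calculus}}
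\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterji, Diakonikolas, Jordan and Bartlett gave polynomial-time guarantees for a perturbed version of Langevin Monte Carlo on convex potentials whose subgradients are H\"older continuous or merely bounded. We give a short, elementary proof of their theorem, for the same algorithm and under the same assumptions, with iteration counts that are linear in the dimension. A single one-step inequality controls the last iterate in both Wasserstein and total variation distance. We obtain it by comparing the injected noise with a Hamiltonian trajectory, so that Liouville's theorem takes the place of diffusions and Wasserstein gradient flows.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in statistics call for a sample from a density $p^*\propto e^{-U}$ on $\RR^d$, where the potential $U$ is convex but not smooth. Posteriors with sparsity-inducing priors are the usual example. Langevin Monte Carlo (LMC) alternates a subgradient step with the addition of Gaussian noise. To analyze it for such targets, \citet{CDJB} considered composite potentials $\bU=U+\psi$, with $\psi$ smooth and strongly convex, and perturbed the point at which the subgradient is queried:
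\begin{equation}\label{eq:plmc}\tag{P-LMC}
y_{k+1}=y_k-\eta\nabla\bU(y_k+\mu\omega_k)+\sqrt{2\eta}\,\xi_k .
\end{equation}
Here the $\omega_k$ and $\xi_k$ are standard Gaussian vectors, independent of each other and of $y_0$.

Their proof treats \eqref{eq:plmc} as stochastic gradient LMC for a smoothed potential. It estimates the smoothness of that potential and the variance of the gradients, and then applies a theorem of \citet{DMM} that rests on gradient flows in the space of measures. A weighted transport inequality removes the smoothing, and a further inequality is invoked to pass to total variation. This suggests the following question:
\begin{center}
\emph{Can these guarantees be proved directly from convexity and ordinary calculus?}
\end{center}
We show that they can, and that the direct proof gives better bounds.

\begin{mainthm}[Informal]
Let $U$ be convex, with $\|\nabla U(x)-\nabla U(y)\|\le L\|x-y\|^\alpha$ for some $\alpha\in[0,1]$, and let $\psi$ be $m$-smooth and $\lambda$-strongly convex. For $\eps\in(0,1]$, after $\tO(d/\eps^{4/(1+\alpha)})$ iterations the last iterate of \eqref{eq:plmc} is $\eps$-close to $\bp^*\propto e^{-\bU}$, both in $2$-Wasserstein and in total variation distance. If $p^*\propto e^{-U}$ has fourth moment $\cM$, then \eqref{eq:plmc} with a quadratic $\psi$ is $\eps$-close to $p^*$ in total variation after $\tO(d\,\cM^{1/2}/\eps^{(5+\alpha)/(1+\alpha)})$ iterations.
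\end{mainthm}

The precise statements are Theorems~\ref{thm:w2} and~\ref{thm:tv} and Corollary~\ref{cor:reg}. They use our own choice of $\eta$ and allow every sufficiently small $\mu\ge0$, so they cover standard LMC too. They imply all three iteration counts of \citet[Theorems 3.4 and 3.6, Corollary 4.1]{CDJB}. The table omits logarithms and the parameters treated there as constants.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\toprule
Target & Distance & \citet{CDJB} & This paper\\
\midrule
$\bp^*$ & $W_2$ & $d^{(5-3\alpha)/2}/\eps^{4/(1+\alpha)}$ & $d/\eps^{4/(1+\alpha)}$\\
$\bp^*$ & TV & $d^{5-3\alpha}/\eps^{(7+\alpha)/(1+\alpha)}$ & $d/\eps^{4/(1+\alpha)}$\\
$p^*$ & TV & $d^{5-3\alpha}\cM^{3/2}/\eps^{(10+4\alpha)/(1+\alpha)}$ & $d\,\cM^{1/2}/\eps^{(5+\alpha)/(1+\alpha)}$\\
\bottomrule
\end{tabular}
\end{center}

The proof rests on a cancellation. Adding noise increases the squared Wasserstein distance to the target by at most $2\eta$ times the excess potential energy. The subgradient step decreases it by the same amount, up to a small error. We prove the first fact by differentiating one squared norm along Hamilton's equations, and the second by expanding $\bU$ at the query point. The resulting inequality survives if the iterate is also pulled toward a sample from the target, and this gives total variation. We need no smoothness constant for a smoothed potential, no variance bound and no uniform moment estimate for the iterates. The only results we quote are the textbook facts in Appendix~\ref{app:background}.

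\subsection{Related work}

The closest analyses of LMC follow one of two routes. \citet{DMM} use the evolution variational inequality for the heat flow \citep{AGS}. For nonsmooth potentials they bound the Kullback--Leibler divergence of an average of the laws of the iterates. \citet{HHP} and \citet{FH} extend this method. The latter obtain Wasserstein bounds for strongly convex potentials with subgradients of linear growth, with a better dependence on $\eps$ than ours when $\alpha<1$. The other route couples the algorithm with the Langevin diffusion. \citet{Lehec} does so for Lipschitz convex potentials. This requires a diffusion with discontinuous drift, and it gives Wasserstein bounds only.

The simplest earlier argument we know is that of \citet{DK}, who prove a Wasserstein bound for smooth, strongly convex potentials. We take the cancellation described above from them and from \citet{DMM}. In particular, the inequality in our Lemma~\ref{lem:noise} is known. It follows from Lemma~5 of \citet{DMM}, and it is a case of Lemma~1 of \citet{DK}, proved there with the stationary diffusion. Our proof of it by an ordinary differential equation is, to our knowledge, new. It is prompted by the familiar view of LMC as one step of Hamiltonian Monte Carlo \citep{Neal}. Our other contribution is Lemma~\ref{lem:step}, which handles nonsmoothness, the perturbation and both distances in one computation.

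Steering one process toward another and paying for it in relative entropy is also an established idea. It appears in \citet{ATW}, in privacy amplification by iteration \citep{FMTT,AT}, and in the shifted composition method of \citet{AC}, whose form we follow. \citet{BFG} use it for nonsmooth potentials to compare two runs of the algorithm; we compare the algorithm with the target. We do not aim for the best known rates. Sharper ones are available for smooth potentials \citep{PW} and for other samplers \citep{FYC}.

\subsection{Outline}
Section~\ref{sec:prelims} fixes assumptions and notation. Section~\ref{sec:main} proves the results for $\bp^*$, and Section~\ref{sec:reg} deduces the result for $p^*$. Section~\ref{sec:discussion} has closing comments. The appendices contain the quoted facts and one routine calculation.

\section{Preliminaries}\label{sec:prelims}

We write $\|\cdot\|$ for the Euclidean norm and keep the assumptions of \citet{CDJB}.
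\begin{enumerate}
\item[(A1)] $U:\RR^d\to\RR$ is convex. We let $\nabla U$ denote any measurable choice of subgradients.
\item[(A2)] For some $L>0$ and $\alpha\in[0,1]$, all subgradients satisfy $\|\nabla U(x)-\nabla U(y)\|\le L\|x-y\|^\alpha$.
\item[(A3)] The density $p^*\propto e^{-U}$ has $\cM:=\int\|x-x^*\|^4p^*(x)\,\dd x<\infty$, where $x^*$ minimizes $U$.
\end{enumerate}
Assumption (A3) is used only when the target is $p^*$.

\paragraph{Composite potentials.}
Let $\bU=U+\psi$ and $\bp^*\propto e^{-\bU}$, where $\psi$ is $\lambda$-strongly convex and $\nabla\psi$ is $m$-Lipschitz, with $0<\lambda\le m$. Let $\cP$ be the set of laws with finite second moment, and let $\bp_k$ be the law of $y_k$. We assume $\bp_0\in\cP$. Since $\nabla\bU$ grows at most linearly, all random vectors below are square integrable.

\paragraph{Distances.}
The squared Wasserstein distance $W_2^2(p,q)$ is the minimum of $\EE\|x-y\|^2$ over pairs with $x\sim p$ and $y\sim q$. A minimizing pair is an \emph{optimal coupling}. We also write $\|p-q\|_{\TV}=\sup_S|p(S)-q(S)|$ and $\KL(p|q)=\int\log(\dd p/\dd q)\,\dd p$.

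\paragraph{Weak smoothness.}
Given $\eta>0$ and $\mu\ge0$, set
\[
s=\sqrt{2d(\eta+\mu^2)},\qquad \Delta=Ls^{1+\alpha}+ms^2,\qquad M=\Delta/s^2 .
\]
The length $s$ measures the random displacement in one iteration, and $\Delta$ will be our only error term. For any $\delta>0$ we have $\Delta\le\delta$ as soon as
\begin{equation}\label{eq:tuning}
\max\{\eta,\mu^2\}\le\eta(\delta):=\frac1{4d}\min\Big\{\Big(\frac{\delta}{2L}\Big)^{\frac{2}{1+\alpha}},\ \frac{\delta}{2m}\Big\}.
\end{equation}
The following estimates are standard in optimization \citep{DGN,Nesterov}. Appendix~\ref{app:taylor} gives the short proof.

\begin{lemma}\label{lem:taylor}
For all $x,w\in\RR^d$,
\begin{equation}\label{eq:taylor}
\frac\lambda2\|x-w\|^2\le\bU(x)-\bU(w)-\innp{\nabla\bU(w),x-w}\le\frac M2\|x-w\|^2+\frac\Delta2 .
\end{equation}
For a standard Gaussian vector $\xi$ and $\tau\ge0$,
\begin{equation}\label{eq:smoothing}
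0\le\EE\,\bU(x+\tau\xi)-\bU(x)\le L(\tau\sqrt d)^{1+\alpha}+m\tau^2d ,
\end{equation}
and the right side is at most $\Delta$ when $\tau=\sqrt{2\eta}$.
\end{lemma}

\section{Sampling with composite potentials}\label{sec:main}

We first study the noise alone, then a full iteration, and finally derive the mixing times. Throughout, $h=\sqrt{2\eta}$ and $\gamma=\mathcal N(0,h^2I)$.

\subsection{The noise as an initial velocity}

Adding $h\xi$ to a point amounts to letting it move freely with velocity $\xi$ for time $h$. We give the same initial velocity to a sample from the target, but let it move under the force of the potential, which preserves its law.

\begin{lemma}\label{lem:noise}
For every $q\in\cP$,
\[
W_2^2(q*\gamma,\bp^*)\le W_2^2(q,\bp^*)+2\eta\Big(\int\bU\,\dd(q*\gamma)-\int\bU\,\dd\bp^*\Big).
\]
\end{lemma}

\begin{proof}
For $\tau>0$, the function $V=\EE\,\bU(\cdot+\tau\xi)$ is smooth, convex and bounded below, and its gradient grows at most linearly. Let $\pi\propto e^{-V}$. By \eqref{eq:smoothing}, $V\to\bU$ and $\pi/\bp^*\to1$ uniformly as $\tau\to0$. Hence $\int V\dd\pi\to\int\bU\dd\bp^*$ and, by (F2), $W_2(\pi,\bp^*)\to0$. So it suffices to prove the inequality for $V$ and $\pi$.

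Let $(z,x)$ be an optimal coupling of $q$ and $\pi$. Let $\xi$ be an independent standard Gaussian vector, and put $v=z+h\xi\sim q*\gamma$. Solve
\[
\dot x_t=u_t,\qquad \dot u_t=-\nabla V(x_t),\qquad (x_0,u_0)=(x,\xi).
\]
The energy $V(x_t)+\|u_t\|^2/2$ is constant, so the velocity stays bounded and the solution exists for all times. The flow also preserves volume, by Liouville's theorem (F1). It therefore preserves the density proportional to $e^{-V(x)-\|u\|^2/2}$. Thus, for each $t$, we have $x_t\sim\pi$, and $u_t$ is a standard Gaussian vector independent of $x_t$.

Consider $e_t=v-x_t-(h-t)u_t$. It satisfies
\[
e_0=z-x,\qquad e_h=v-x_h,\qquad \dot e_t=(h-t)\nabla V(x_t).
\]
Independence gives $\EE\innp{\nabla V(x_t),u_t}=0$. Using this, and then convexity,
\begin{align*}
\EE\|v-x_h\|^2-\EE\|z-x\|^2
&=\int_0^h2(h-t)\,\EE\innp{\nabla V(x_t),v-x_t}\dd t\\
&\le\int_0^h2(h-t)\,\EE[V(v)-V(x_t)]\,\dd t
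=h^2\,\EE[V(v)-V(x)].
\end{align*}
Fubini's theorem applies because the second moments of $x_t$, $u_t$ and $\nabla V(x_t)$ are finite and constant in $t$. Since $(v,x_h)$ couples $q*\gamma$ with $\pi$, the lemma follows.
\end{proof}

\subsection{One iteration}

Given $q\in\cP$, fix an optimal coupling $(y,x)$ of $q$ and $\bp^*$. Take standard Gaussian vectors $\omega$ and $\xi$, independent of each other and of $(y,x)$. For $\theta\in[0,1]$ define
\begin{equation}\label{eq:pull}
z=y-\eta\nabla\bU(y+\mu\omega),\qquad v_\theta=(1-\theta)z+\theta x+h\xi,\qquad A(q)=\EE\|z-x\|^2 ,
\end{equation}
and let $T_\theta q$ be the law of $v_\theta$. Then $T_0$ is one iteration of \eqref{eq:plmc}, while $T_1q=\bp^*{*}\,\gamma$ for every $q$. The Wasserstein bound needs only $\theta=0$.

\begin{lemma}\label{lem:step}
If $\Delta\le d$, then for all $q\in\cP$ and $\theta\in[0,1]$,
\[
W_2^2(T_\theta q,\bp^*)+\theta(1-\theta)A(q)\le(1-\theta)(1-\lambda\eta)\,W_2^2(q,\bp^*)+2\eta\Delta .
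\]
\end{lemma}

\begin{proof}
Write $w=y+\mu\omega$, $g=\nabla\bU(w)$, $A=A(q)$ and $B=2\eta\,\EE[\bU(v_0)-\bU(x)]$. Apply the upper bound in \eqref{eq:taylor} to $(v_0,w)$ and the lower bound to $(x,w)$:
\[
\bU(v_0)-\bU(x)\le\innp{g,v_0-x}+\frac M2\|v_0-w\|^2+\frac\Delta2-\frac\lambda2\|x-w\|^2 .
\]
Since $\xi$ and $\omega$ are centered and independent of each other and of $(y,x)$,
\begin{align*}
A+2\eta\,\EE\innp{g,v_0-x}&=\EE\big[\|z-x\|^2+2\eta\innp{g,z-x}\big]=\EE\|y-x\|^2-\eta^2\EE\|g\|^2,\\
\EE\|v_0-w\|^2&=\EE\|\eta g+\mu\omega\|^2+2\eta d\le2\eta^2\EE\|g\|^2+s^2,\\
\EE\|x-w\|^2&\ge\EE\|y-x\|^2 .
\end{align*}
Combining these and using $Ms^2=\Delta$, we get
\begin{equation}\label{eq:AB}
A+B\le(1-\lambda\eta)\,W_2^2(q,\bp^*)+2\eta\Delta-\eta^2(1-2\eta M)\,\EE\|g\|^2 .
\end{equation}
The last term can be dropped, because $2\eta M\le\Delta/d\le1$.

Now apply Lemma~\ref{lem:noise} to the law of $(1-\theta)z+\theta x$. As $v_\theta=(1-\theta)v_0+\theta(x+h\xi)$, convexity and \eqref{eq:smoothing} give
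\[
W_2^2(T_\theta q,\bp^*)\le(1-\theta)^2A+2\eta\,\EE[\bU(v_\theta)-\bU(x)]\le(1-\theta)^2A+(1-\theta)B+2\theta\eta\Delta .
\]
Adding $\theta(1-\theta)A$ turns the right side into $(1-\theta)(A+B)+2\theta\eta\Delta$, and \eqref{eq:AB} finishes the proof.
\end{proof}

\subsection{Mixing times}

Write $D=W_2(\bp_0,\bp^*)$ for the initial error.

\begin{theorem}\label{thm:w2}
If $\Delta\le d$, then for every $K\ge0$,
\begin{equation}\label{eq:w2}
W_2^2(\bp_K,\bp^*)\le(1-\lambda\eta)^KD^2+\frac{2\Delta}{\lambda}.
\end{equation}
In particular, let $\eps>0$, and let $\eta,\mu$ satisfy \eqref{eq:tuning} with $\delta=\min\{\lambda\eps^2/4,\,d\}$. Then $W_2(\bp_K,\bp^*)\le\eps$ whenever $K\ge(\lambda\eta)^{-1}\log(2D^2/\eps^2)$.
\end{theorem}

\begin{rem}
For $\eps^2\le4d/\lambda$, the choice $\eta=\eta(\delta)$ gives
\[
K=\tO\bigg(\frac d\lambda\Big[\Big(\frac{L}{\lambda\eps^2}\Big)^{\frac2{1+\alpha}}+\frac{m}{\lambda\eps^2}\Big]\bigg).
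\]
With $L,m,\lambda$ fixed, the count is $\tO(d/\eps^{4/(1+\alpha)})$ for $\eps\le1$. \citet{CDJB} also allow $1<\eps<d^{1/4}$. There our count is $\tO(d/\eps^2)$, which is again within their bound. Any start at polynomial distance from the minimizer $\bar x$ of $\bU$ makes $D$ polynomial. Indeed, for $x\sim\bp^*$, integration by parts gives $d=\EE\innp{\nabla\bU(x),x-\bar x}\ge\lambda\,\EE\|x-\bar x\|^2$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:w2}]
We have $\lambda\eta\le M\eta\le1/2$. Iterate Lemma~\ref{lem:step} with $\theta=0$ and sum the geometric series to get \eqref{eq:w2}. The stated parameters make each of its two terms at most $\eps^2/2$.
\end{proof}

The same lemma, with $\theta>0$, controls total variation.

\begin{theorem}\label{thm:tv}
If $\Delta\le d$, then for all $K\ge0$ and $N\ge1$,
\begin{equation}\label{eq:tv}
\|\bp_{K+N}-\bp^*\|_{\TV}^2\le\frac{W_2^2(\bp_K,\bp^*)}{2\eta N}+(4+\log N)\,\Delta .
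\end{equation}
In particular, for $\eps\in(0,1]$, set
\[
\ell=\log\frac1{\lambda\,\eta(\eps^2)},\qquad c=30+4\ell,\qquad \eta=\eta(\eps^2/c),\qquad N=\Big\lceil\frac1{\lambda\eta}\Big\rceil ,
\]
and take any $\mu\in[0,\sqrt\eta]$. Then $\|\bp_{K+N}-\bp^*\|_{\TV}\le\eps$ whenever $K\ge(\lambda\eta)^{-1}\log(\lambda D^2/\eps^2)$.
\end{theorem}

\begin{rem}
The total number of iterations is
\begin{equation}\label{eq:tvcount}
K+N=\tO\bigg(\frac d\lambda\Big[\Big(\frac{L}{\eps^2}\Big)^{\frac2{1+\alpha}}+\frac{m}{\eps^2}\Big]\bigg).
\end{equation}
Inequality \eqref{eq:tv} replaces the first display in Theorem~3.6 of \citet{CDJB}, which we do not reproduce. That display is derived from their Proposition~A.3, which bounds $\KL(P|Q)$ by a finite multiple of $W_2(P,Q)$ with no regularity assumption on $P$. As stated, the proposition fails for finitely supported $P$. Theorem~\ref{thm:tv} establishes their iteration count without it.
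\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
We first bound the cost of the pull toward $x$. For $p,q\in\cP$,
\begin{equation}\label{eq:chain}
\KL(T_\theta q\,|\,T_0p)\le\KL(q|p)+\frac{\theta^2A(q)}{4\eta}.
\end{equation}
To see this, generate the variables in \eqref{eq:pull} in three stages: draw $y\sim q$, draw $(x,\omega)$ given $y$, and draw a Gaussian vector with mean $z+\theta(x-z)$ and covariance $2\eta I$. If we draw $y\sim p$ instead, keep the second stage, and use the mean $z$ in the third, then the output has law $T_0p$. The chain rule and data processing (F3) give \eqref{eq:chain}.

Now pull by the fraction $1/n$ when $n$ steps remain. That is, set $q_N=\bp_K$ and $q_{n-1}=T_{1/n}\,q_n$ for $n=N,\dots,1$, so that $q_0=\bp^*{*}\,\gamma$. Let $a_n=W_2^2(q_n,\bp^*)$. For $n\ge2$, apply Lemma~\ref{lem:step} to $q_n$ with $\theta=1/n$ and divide by $n-1$. Apply it also to $q_1$ with $\theta=1/2$. This gives
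\[
\frac{A(q_n)}{n^2}\le\frac{a_n}{n}-\frac{a_{n-1}}{n-1}+\frac{2\eta\Delta}{n-1}\quad(n\ge2),
\qquad\qquad
\frac{A(q_1)}2\le a_1+4\eta\Delta .
\]
The right sides telescope, and their sum is at most $a_N/N+2\eta\Delta(3+\log N)$. Iterating \eqref{eq:chain}, we obtain
\[
\KL(q_0|\bp_{K+N})\le\frac1{4\eta}\sum_{n=1}^N\frac{A(q_n)}{n^2}\le\frac{a_N}{2\eta N}+(3+\log N)\Delta .
\]
Moreover, $q_0$ is a mixture of translates of $\bp^*$. By convexity of $\KL$ and \eqref{eq:smoothing}, with $x\sim\bp^*$,
\[
\KL(q_0|\bp^*)\le\EE[\bU(x+h\xi)-\bU(x)]\le\Delta .
\]
By the triangle inequality and Pinsker's inequality, $\|\bp_{K+N}-\bp^*\|_{\TV}^2$ is at most the sum of these two divergences. This proves \eqref{eq:tv}.

For the stated parameters, $\Delta\le\eps^2/c\le d$. Since $\eta(\eps^2/c)\ge\eta(\eps^2)/c^2$, we have $N\le2c^2e^\ell$, and hence $5+\log N\le c/2$. Substituting \eqref{eq:w2} into \eqref{eq:tv} yields
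\[
\|\bp_{K+N}-\bp^*\|_{\TV}^2\le\frac\lambda2e^{-\lambda\eta K}D^2+(5+\log N)\Delta\le\frac{\eps^2}2+\frac{\eps^2}2 .\qedhere
\]
\end{proof}

\section{Sampling with regularized potentials}\label{sec:reg}

To sample from $p^*\propto e^{-U}$, we add a small quadratic to $U$, as do \citet{Dalalyan} and \citet{CDJB}. Fix any center $x'\in\RR^d$ and put $R=\cM^{1/4}+\|x'-x^*\|$, so that $\int\|x-x'\|^2p^*(x)\,\dd x\le R^2$.

\begin{corollary}\label{cor:reg}
Let $\eps\in(0,1]$ and $\psi(x)=\frac\lambda2\|x-x'\|^2$, with $\lambda=m=\eps/R^2$. Run \eqref{eq:plmc} with the parameters of Theorem~\ref{thm:tv} for accuracy $\eps/2$. Then $\|\bp_{K+N}-p^*\|_{\TV}\le\eps$. The initial error satisfies $D\le(\EE\|y_0-x'\|^2)^{1/2}+\sqrt2R$, and it suffices to take
\[
K+N=\tO\bigg(\frac{d\,R^2L^{2/(1+\alpha)}}{\eps^{(5+\alpha)/(1+\alpha)}}+\frac d{\eps^2}\bigg).
\]
\end{corollary}

\begin{proof}
We have $\bp^*=e^{-\psi}p^*/Z$, where $Z=\int e^{-\psi}p^*$ satisfies $1\ge Z\ge1-\int\psi\,p^*\ge1-\eps/2$. Both $p^*$ and $\bp^*$ dominate $e^{-\psi}p^*$, which has mass $Z$. So $\|p^*-\bp^*\|_{\TV}\le1-Z\le\eps/2$. Also $\bp^*\le2p^*$, which gives the bound on $D$. Now apply Theorem~\ref{thm:tv} and \eqref{eq:tvcount}.
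\end{proof}

\begin{rem}
For $x\sim p^*$, integration by parts and (A2) give $d=\EE\innp{\nabla U(x),x-x^*}\le L\cM^{(1+\alpha)/4}$. So if $L$ and $\|x'-x^*\|$ are fixed, then $\cM$ is bounded below and the count is $\tO(d\,\cM^{1/2}/\eps^{(5+\alpha)/(1+\alpha)})$. This is $\tO(d\,\cM^{1/2}/\eps^3)$ for $\alpha=1$ and $\tO(d\,\cM^{1/2}/\eps^5)$ for $\alpha=0$.
\end{rem}

\section{Discussion}\label{sec:discussion}

All three guarantees for \eqref{eq:plmc} come from Lemma~\ref{lem:step}, in which the regularity of the potential enters only through the error $\Delta$ at the scale of one step. The perturbation only enlarges that scale, which explains why it can be omitted.

Regularization can be omitted as well. The proofs of the three lemmas and of \eqref{eq:tv} use $\lambda>0$ only to know that $\bU$ is bounded below and that $\bp^*\in\cP$. Under (A3) they therefore hold with $\psi=0$ and $\lambda=m=0$. Taking $K=0$ and $\mu=0$ in \eqref{eq:tv} then gives a polynomial total variation guarantee for the last iterate of standard LMC run on $U$ itself.

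\appendix

\section{Background facts}\label{app:background}

\begin{enumerate}
\item[(F1)] \emph{Liouville's theorem} \citep[\S16]{Arnold}. The flow of a complete, divergence-free $C^1$ vector field preserves Lebesgue measure. We apply this to the field $(x,u)\mapsto(u,-\nabla V(x))$.

\item[(F2)] \emph{Wasserstein distance} \citep[Chapters 4 and 6]{Villani}. On $\cP$, optimal couplings exist and $W_2$ is a metric. For densities $p$ and $q$, leaving their common mass in place gives $W_2^2(p,q)\le2\int\|x\|^2|p(x)-q(x)|\,\dd x$.

\item[(F3)] \emph{Kullback--Leibler divergence} \citep[Part I]{PolyWu}. The divergence is convex and does not increase on passing to marginals (data processing). It obeys the chain rule
\[
\KL(P_{XY}|Q_{XY})=\KL(P_X|Q_X)+\EE_{X\sim P_X}\KL(P_{Y|X}\,|\,Q_{Y|X})
\]
and Pinsker's inequality $\|p-q\|_{\TV}^2\le\KL(p|q)/2$. The divergence between $\mathcal N(a,2\eta I)$ and $\mathcal N(b,2\eta I)$ is $\|a-b\|^2/(4\eta)$.
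\end{enumerate}

\section{Proof of Lemma~\ref{lem:taylor}}\label{app:taylor}

The lower bound in \eqref{eq:taylor} is strong convexity. Let $r=\|x-w\|$. Integrating the subgradient along the segment from $w$ to $x$ gives
\begin{equation}\label{eq:raw}
0\le\bU(x)-\bU(w)-\innp{\nabla\bU(w),x-w}\le\frac{L}{1+\alpha}r^{1+\alpha}+\frac m2r^2 .
\end{equation}
By the weighted arithmetic--geometric mean inequality, $t^{1+\alpha}\le\frac{1+\alpha}2t^2+\frac{1-\alpha}2\le\frac{1+\alpha}2(t^2+1)$ for $t\ge0$. With $t=r/s$, this bounds the right side of \eqref{eq:raw} by $\frac12(Ls^{\alpha-1}+m)(r^2+s^2)=\frac M2r^2+\frac\Delta2$, which proves \eqref{eq:taylor}.

For \eqref{eq:smoothing}, apply \eqref{eq:raw} to the pair $(x+\tau\xi,x)$ and take expectations. The linear term vanishes, and $\EE\|\xi\|^{1+\alpha}\le d^{(1+\alpha)/2}$ by Jensen's inequality. The last claim of the lemma holds because $\sqrt{2\eta d}\le s$. \qed

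\end{document}
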